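# The time-scale margin of fractional-order linear systems: static versus dynamic output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract: This paper considers the system $D^\alpha x=\rho(Ax+Bu)$, $y=Cx$, with $0<\alpha<2$ and an unknown constant $\rho>0$. It asks how large a ratio $R=\rho_{\max}/\rho_{\min}$ one finite-dimensional linear controller of the same fractional order can tolerate. For minimal single-input single-output plants, the static root locus determines a threshold $\alpha_0$. Below it, every $R$ is achieved with fewer states than the plant has. Above it, $R$ is bounded whatever the controller order. When the extremal point of the root locus is unique and nondegenerate, the largest $\log R$ is asymptotic to an explicit constant times $(\alpha-\alpha_0)^{-1/2}$. With two outputs the threshold can be crossed: for every $\alpha$ there is a plant with $\alpha_0<\alpha$ for which every $R$ is achievable, and its least controller order is $\Theta(\log R)$.**

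**Keywords: Fractional-order system, time-scale uncertainty, robust stabilization, static output feedback, controller order.**

## 1. Introduction

An uncertain coefficient of the highest derivative enters a state equation as a factor on its whole right-hand side (Xu and Darouach, 1998). For fractional-order systems this gives the model

$$D^\alpha x=(I+\Delta_I)[(A+\Delta_A)x+Bu].$$

Xing and Lu (2009) designed static controllers for this model. Badri, Sojoodi and Zavvari (2019) proposed linear matrix inequalities for dynamic output feedback of prescribed order. Their Lyapunov matrix is block diagonal, so the plant block of their Lyapunov inequality already certifies the feedthrough gain alone. Such conditions cannot show whether controller dynamics enlarge the tolerable uncertainty.

The simplest case, $I+\Delta_I=\rho I$ and $\Delta_A=0$, is a plant that is known except for its speed relative to the controller. A stabilizing static gain works for every $\rho>0$, because the stability region is a cone. This suggests the converse question: *if dynamic controllers can tolerate arbitrarily wide ranges of $\rho$, must the plant be essentially stabilizable by a static gain?*

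The closest earlier results concern other scalar parameters. Tannenbaum (1980) and Khargonekar and Tannenbaum (1985) computed optimal gain margins by interpolation. Middleton and Miller (2007) determined which plants have a finite delay margin, and Wakaiki, Okano and Hespanha (2016) studied clock offsets. Zeng, Ozay and Sznaier (2026) showed that memory enlarges the simultaneously stabilizable families of discrete-time systems, and noted that common Lyapunov functions miss this benefit. We know of no corresponding result for an unknown time scale, even for $\alpha=1$.

This paper gives the following answers, in terms of a static threshold $\alpha_0$ defined in Section 2.

- For minimal single-input single-output (SISO) plants, the margin is infinite if $\alpha<\alpha_0$ and finite if $\alpha>\alpha_0$ (Theorem 1).
- Under a uniqueness and nondegeneracy assumption, the logarithm of the margin is determined asymptotically as $\alpha\downarrow\alpha_0$ (Theorem 2).
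- For any plant with $\alpha>\alpha_0$, the controller order is at least a constant times $\log R$ (Theorem 3).
- Some two-output plants attain this order for all large $R$, so the answer to the question is negative for them. With more outputs, $\alpha_0$ can also be arbitrarily small (Theorem 4).

Treating stabilization as avoidance of one meromorphic function by another, and applying Montel's theorem, is standard in simultaneous stabilization (Blondel, 1994). Including infinite gains follows Brockett and Byrnes (1981). Approximating imaginary powers of $s$ with geometrically spaced poles follows the idea of Oustaloup et al. (2000).

Section 2 formulates the problem, Section 3 proves the results, Section 4 gives two examples, and Section 5 concludes.

**Notations**: Throughout, $\beta=\alpha\pi/2$ and

$$S_\beta=\{0\}\cup\{s:|\arg s|\le\beta\},\qquad \Sigma_\beta=\{w:|\operatorname{Im}w|<\beta\}.$$

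The Riemann sphere is $\hat{\mathbb C}$. The norm of a polynomial is the Euclidean norm of its coefficients. In the proofs, $x$ and $y$ denote the real and imaginary parts of $w$.

## 2. Preliminaries and problem formulation

Let $D^\alpha$ be the Caputo derivative, with $0<\alpha<2$. Consider the real plant of order $n\ge1$

$$D^\alpha x=\rho(Ax+Bu),\qquad y=Cx, \tag{1}$$

and the real controller of order $N$

$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy. \tag{2}$$

Put $K(s)=D_C+C_C(sI-A_C)^{-1}B_C$ and $\chi_k(\sigma)=\det(\sigma I-A-BkC)$. The closed-loop characteristic polynomial is $\rho^n\Phi(s,s/\rho)$, where

$$\Phi(\lambda,\sigma)=\det\begin{bmatrix}\sigma I-A-BD_CC&-BC_C\\-B_CC&\lambda I-A_C\end{bmatrix}=\det(\lambda I-A_C)\,\chi_{K(\lambda)}(\sigma). \tag{3}$$

**Lemma 1** (Matignon, 1996; Sabatier et al., 2010): The system $D^\alpha x=Mx$ is asymptotically stable if and only if $M$ has no eigenvalue in $S_\beta$.

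Rescaling $(A_C,B_C)$ shows that only the ratio $R=\rho_{\max}/\rho_{\min}$ matters. We therefore take $\rho\in[e^{-L},e^L]$ and $R=e^{2L}$.

**Definition 1**: $N_\alpha(R)$ is the least order of a controller (2) that stabilizes (1) for all these $\rho$, and is $\infty$ if there is none. The *time-scale margin* is

$$R^*(\alpha)=\sup\big(\{1\}\cup\{R:N_\alpha(R)<\infty\}\big).$$

**Definition 2**: Let $\mathcal X$ be the closure of $\{\pm\chi_k/\|\chi_k\|:k\text{ a real matrix}\}$. Let $\phi(\chi)$ be the least value of $|\arg s|$ over the nonzero roots of $\chi$, with $\phi(\chi)=\pi$ if there are none. The *static threshold* is

$$\alpha_0=2\beta_0/\pi,\qquad \beta_0=\max_{\chi\in\mathcal X}\phi(\chi).$$

The maximum exists because $\phi$ is upper semicontinuous. If $\alpha>\alpha_0$, no static gain stabilizes. If $\alpha<\alpha_0$, some static gain, possibly infinite, stabilizes apart from poles at $0$ and $\infty$.

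For a single-input plant, $\chi_k=a-kb$, where $a=\det(sI-A)$ and $b/a=C(sI-A)^{-1}B$. In that case $\mathcal X$ is the unit sphere in the real span of $a$ and the entries of $b$.

Let $\mathcal A_\beta$ consist of the functions that are continuous on $S_\beta\cup\{\infty\}$, holomorphic in its interior, and real on the positive axis. Two further classical facts are needed.

**Lemma 2** (Mergelyan): Every function in $\mathcal A_\beta$ is a uniform limit of real polynomials in $1/(1+s)$. If it vanishes at $0$ and $\infty$, the approximants can be chosen to vanish there too.

This is Mergelyan's theorem in the variable $1/(1+s)$, followed by symmetrization and an affine correction.

**Lemma 3** (Birkhoff): A continuous self-map $T$ of a nonempty compact metric space has a recurrent point, that is, a point $z$ with $T^{n_j}z\to z$ for some $n_j\to\infty$.

## 3. Main results

### 3.1. SISO plants

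In this subsection the plant is SISO and minimal, so $a$ and $b$ are coprime. Put $f=a/b$ and $F(v)=f(e^v)$. Write $\phi(k)=\phi(a-kb)$ and $\phi(\infty)=\phi(b)$.

Call a holomorphic map $\kappa:\Sigma_\beta\to\hat{\mathbb C}$ *$L$-admissible* if it commutes with conjugation and

$$\kappa(w)\ne F(w+t)\qquad\text{for all }w\in\Sigma_\beta\text{ and all real }t\text{ with }|t|\le L. \tag{4}$$

By (3), a robustly stabilizing controller gives the $L$-admissible map $\kappa(w)=K(e^w)$. For $|x|\le L$, the translate $\kappa(\cdot+x)$ of an $L$-admissible map is $(L-|x|)$-admissible.

Let $\mathcal K_\beta$ be the set of $\infty$-admissible maps, with the topology of locally uniform spherical convergence. A constant $k\in\mathbb R\cup\{\infty\}$ belongs to $\mathcal K_\beta$ exactly when $\phi(k)\ge\beta$.

**Lemma 4**: If $\kappa_j$ is $L_j$-admissible and $L_j\to\infty$, a subsequence converges to an element of $\mathcal K_\beta$. In particular, $\mathcal K_\beta$ is compact. Its nonconstant elements have no poles.

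**Proof**: Given $w_0$, choose real $t_1,t_2,t_3$ for which the values $F(w_0+t_i)$ are finite and distinct. Near $w_0$ and for large $j$, the cross-ratio of $\kappa_j(w)$ with the three values $F(w+t_i)$ omits $0,1,\infty$. Montel's theorem and a diagonal argument give a subsequential limit $\kappa$.

Fix $t$. By Hurwitz's theorem, $\kappa$ and $F(\cdot+t)$ agree either nowhere or everywhere. Suppose they agree everywhere, and choose a real $x$ such that $F$ is finite with nonzero derivative at $x+t$. Then $F([x+t-1,x+t+1])$ contains a real neighbourhood of $\kappa(x)$. For large $j$, the real numbers $\kappa_j(x)$ avoid this set, which is a contradiction. Hence $\kappa\in\mathcal K_\beta$.

Finally, suppose a nonconstant $\kappa\in\mathcal K_\beta$ has a pole. Since $1/F(w+t)\to0$ locally uniformly as $t\to+\infty$, the function $1/\kappa(w)-1/F(w+t)$ has a zero near that pole for large $t$. This contradicts (4). ■

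The next lemma says that a controller which returns to its earlier behaviour can pass only through good static gains on the way.

**Lemma 5**: Let $\kappa\in\mathcal K_\beta$ be nonconstant, and let $x_j+1\le x_0\le x_j'-1$ for $j\ge1$. Suppose that $\kappa(\cdot+x_j)$ and $\kappa(\cdot+x'_j)$ converge to the same limit $\hat\kappa\not\equiv\infty$. Then $\phi(\kappa(x_0))\ge\beta$.

**Proof**: Put $k=\kappa(x_0)$ and suppose that $\varphi=\phi(k)<\beta$. Then $F(\xi\pm i\varphi)=k$ for some real $\xi$, and (4) gives $\varphi>0$.

The limit $\hat\kappa$ lies in $\mathcal K_\beta$, so it is finite-valued and is not the constant $k$. After adding one small number to all $x_j$ and $x_j'$ with $j\ge1$, we may assume that $\hat\kappa\ne k$ on the segment $[-i\varphi,i\varphi]$.

On the rectangle $[x_j,x_j']\times[-\varphi,\varphi]$, consider

$$E(x+iy)=a(e^{\xi+iy})-\kappa(x+iy)\,b(e^{\xi+iy}).$$

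This function is continuous and, by (4), has no zero. Its winding number along the boundary is therefore zero.

On each horizontal side, $E$ is a nonzero constant multiple of $\kappa-k$, so the two functions have equal argument increments there. For each function, the increments along the two vertical sides cancel as $j\to\infty$, since the restrictions to these sides have the same zero-free limit.

Thus $\kappa-k$ has winding number zero for large $j$. But it is holomorphic and vanishes at the interior point $x_0$, contradicting the argument principle. ■

**Theorem 1**: For a minimal SISO plant of order $n$:

1. if $\alpha<\alpha_0$, then $N_\alpha(R)\le n-1$ for every $R$;
2. if $\alpha>\alpha_0$, then $R^*(\alpha)<\infty$.

**Proof**: Part 1 uses the classical successive low- and high-gain perturbations. Choose $\chi\in\mathcal X$ with $\phi(\chi)>\beta$, and choose $h=a-kb$ with $k$ real and $h(0)\ne0$.

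Consider real polynomials $P_\rho$ depending continuously on $\rho\in[e^{-L},e^L]$. Say that the family has type $(r,d)$ if each member has lowest power $s^r$, degree $d$, and no nonzero root in $S_\beta$. The family $(1+s)^{n-1}\chi(s/\rho)$ has such a type, with $n-1+r\le d\le2n-1$.

If $r>0$, add $\varepsilon s^{r-1}h(s/\rho)$, which has degree at most $d$. For small $\varepsilon\neq0$, one root leaves the origin along the real axis, and the nonzero roots move little, uniformly in $\rho$. The lowest coefficient of $P_\rho$ has constant sign, so one sign of $\varepsilon$ makes the new root negative for every $\rho$. The type becomes $(r-1,d)$.

Once $r=0$, if $d<2n-1$, add $\varepsilon s^{d+1-n}h(s/\rho)$. In the same way this creates one large negative root, and the type becomes $(0,d+1)$.

Repeating these steps gives a family $p(s)a(s/\rho)-q(s)b(s/\rho)$ of type $(0,2n-1)$, where $\deg p,\deg q\le n-1$. Since $\deg b<n$, we have $\deg p=n-1$. The companion realization of $q/p$ is the required controller.

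For part 2, suppose $R^*(\alpha)=\infty$. By Lemma 4, $\mathcal K_\beta$ is nonempty and compact. By Lemma 3, the shift $\kappa\mapsto\kappa(\cdot+1)$ has a recurrent point $\kappa$.

If $\kappa$ is constant, then $\beta_0\ge\beta$. Otherwise, apply Lemma 5 with $x_j=0$ and with the return times as $x_j'$. It gives

$$\phi(\kappa(x_0))\ge\beta\qquad\text{for all }x_0\ge1. \tag{5}$$

Again $\beta_0\ge\beta$. ■

The growth of the margin near $\alpha_0$ is governed by the curvature of the root locus.

**Assumption 1**: We have $0<\beta_0<\pi$. The function $\phi$ attains its maximum on $\mathbb R\cup\{\infty\}$ at a unique point $k_*$, and $k_*\notin\{f(0),\infty\}$. The polynomial $a-k_*b$ has exactly one root of argument $\beta_0$, and this root is simple.

For complex $k$ near $k_*$, let $v(k)$ be the principal logarithm of the continuation of this root. Since $F(v(k))=k$, we have $v'(k_*)\ne0$. For real $k$ near $k_*$ we have $\phi(k)=\operatorname{Im}v(k)$, so $v'(k_*)$ is real. Define

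$$c=-\frac{\operatorname{Im}v''(k_*)}{2v'(k_*)^2}.$$

In the coordinate $\xi=\log|s|-\operatorname{Re}v(k_*)$, this branch of the root locus is $\arg s=\beta_0-c\xi^2+O(\xi^3)$.

**Theorem 2**: For a minimal SISO plant satisfying Assumption 1 with $c>0$,

$$\log R^*(\alpha)\sim\frac{\pi\beta_0}{\sqrt{c\,(\beta-\beta_0)}}\qquad\text{as }\alpha\downarrow\alpha_0. \tag{6}$$

**Proof**: Put $\delta=\beta-\beta_0$.

*Step 1: the lower bound.* Fix $0<X<X'<\pi\beta_0/(2\sqrt c)$. For $\gamma>1$ close to $1$, the function $T(x)=\gamma c^{-1/2}\tan(\gamma\sqrt c\,x/\beta_0)$ is smooth on $[-X',X']$ and satisfies

$$\beta_0T'-cT^2>1\qquad\text{on }[-X',X']. \tag{7}$$

Approximate it in $C^1$ by a polynomial of degree $d$, and divide by $1+\varepsilon x^{2d}$ with $\varepsilon>0$ small. This gives a real rational function $T$ that satisfies (7) and has no pole on $\mathbb R\cup\{\infty\}$. Set

$$\kappa(w)=k_*+\frac{\sqrt\delta\,T(\sqrt\delta\,w)}{v'(k_*)},\qquad L=\frac X{\sqrt\delta}.$$

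For small $\delta$, the function $\kappa(\log s)$ belongs to $\mathcal A_\beta$ and is uniformly close to $k_*$. Taylor expansion gives, uniformly for $0\le y\le\beta$,

$$\operatorname{Im}v(\kappa(w))-y=(\beta-y)(1-\delta T')+\delta(\beta_0T'-cT^2-1)+O(\delta^{3/2}), \tag{8}$$

where $T$ and $T'$ are evaluated at $\sqrt\delta\,x$.

Suppose $\kappa(w)=F(w+t)$ with $0\le y\le\beta$ and $|t|\le L$. For small $\delta$, only the distinguished root of $a-\kappa(w)b$ can have argument in $[0,\beta]$. Hence $w+t=v(\kappa(w))$, and so $|x|\le L+O(1)\le X'/\sqrt\delta$. The left side of (8) is then zero, while the right side is positive by (7). This contradiction also covers negative $y$, by conjugation.

Consequently,

$$\frac{a(s/\rho)-\kappa(\log s)\,b(s/\rho)}{(1+s)^n}$$

has no zero on $(S_\beta\cup\{\infty\})\times[e^{-L},e^L]$. At $s=0$ this uses $k_*\ne f(0)$, and at $s=\infty$ the value is $\rho^{-n}$. By compactness and Lemma 2, we may replace $\kappa(\log s)$ by a real polynomial in $1/(1+s)$. This is a stabilizing controller, so $\log R^*\ge2X/\sqrt\delta$.

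*Step 2: $\mathcal K_{\beta_0}=\{k_*\}$.* By (5), a nonconstant recurrent element of $\mathcal K_{\beta_0}$ would give an interval of maximizers of $\phi$. Thus $k_*$ is the only recurrent element.

For any $\kappa\in\mathcal K_{\beta_0}$, the limit points of its forward integer translates form a nonempty compact shift-invariant set. By Lemma 3 this set contains $k_*$. The same holds for the backward translates. If $\kappa$ were nonconstant, Lemma 5 would give $\kappa(x_0)=k_*$ for every real $x_0$, a contradiction.

*Step 3: a superharmonic function.* Take any sequence of robustly stabilizing controllers with $\delta\downarrow0$ and $L\to\infty$, and let $\kappa$ denote the associated maps. All limits below are along this sequence. Put $\ell=L-\sqrt L$. Lemma 4 and Step 2, applied to translates, give

$$\kappa\to k_*\quad\text{uniformly on }|x|\le\ell+1,\ |y|\le y_1,\quad\text{for every }y_1<\beta_0. \tag{9}$$

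On the rectangle $Q=\{|\operatorname{Re}z|\le L,\ 0\le\operatorname{Im}z\le\pi\}$, define the harmonic function

$$h(z)=\operatorname{Im}z+8\pi e^{-L/3}\operatorname{Re}\cosh(z/3).$$

It is positive on $Q$ and exceeds $\pi$ on the top and vertical sides. For $w\in\Sigma_\beta$, put

$$U(w)=\min\big(\{\pi\}\cup\{h(z):z\in Q,\ F(w+z)=\kappa(w)\}\big).$$

By (4), no solution $z$ lies on the bottom side. Solutions therefore enter or leave $Q$ only where $h>\pi$, and $U$ is continuous. Away from a discrete set of branch points, $U$ is locally a minimum of finitely many harmonic functions. Isolated points are removable for continuous superharmonic functions. Hence $U$ is superharmonic on $\Sigma_\beta$, and $0<U\le\pi$.

Let $|x|\le\ell$ and $0\le y\le y_1$. By (9), the solutions $w+z$ are close to the logarithms of the roots of $a-k_*b$. Their real parts are bounded, so the second term of $h$ and its gradient are $O(e^{-\sqrt L/3})$ at the solutions. By Assumption 1, eventually $U(w)=h(v(\kappa(w))-w)$ on this region. In particular, $U-(\beta_0-y)\to0$ uniformly there.

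Put $\xi(x)=\operatorname{Re}[v(\kappa(x))-v(k_*)]$ and fix $0<c'<c$. The definition of $c$ and the Cauchy–Riemann equations give, eventually, for $|x|\le\ell$,

$$U(x)\le\beta_0-c'\xi^2+O(e^{-\sqrt L/3}),\qquad \partial_yU(x)=\xi'-1+O(e^{-\sqrt L/3}). \tag{10}$$

*Step 4: the upper bound.* Let $\psi(x)=\cos(\pi x/(2\ell))$ on $[-\ell,\ell]$, and let $\psi=0$ elsewhere. Then $\psi^2$ has a Lipschitz derivative. Define

$$W(y)=\int\psi^2\,U(x+iy)\,dx,\qquad r(y)=\int(\psi^2)''\,U(x+iy)\,dx.$$

We have $(\psi^2)''=O(\ell^{-2})$ and $\int(\psi^2)''=0$. Hence $\ell r$ is bounded on $[0,\beta)$, and by Step 3 it tends to zero uniformly on $[0,y_1]$. Since $y_1<\beta_0$ is arbitrary, $\int_0^\beta|r|=o(1/\ell)$.

Superharmonicity gives $W''\le-r$ in the sense of distributions. Integrating twice and using $W\ge0$ yields

$$W(0)+\beta W'(0^+)\ge-o(1/\ell).$$

Insert (10), use $\int\psi^2=\ell$, integrate by parts, and complete the square:

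$$\delta\ell\le\int\big(-2\beta\psi\psi'\xi-c'\psi^2\xi^2\big)\,dx+o(1/\ell)\le\frac{\beta^2}{c'}\int\psi'^2\,dx+o(1/\ell).$$

Since $\int\psi'^2=\pi^2/(4\ell)$ and $\ell\sim L$, letting $c'\uparrow c$ gives $\limsup\,\delta(2L)^2\le\pi^2\beta_0^2/c$. Together with Step 1, this proves (6). ■

### 3.2. Plants with several outputs

The first result holds for any numbers of inputs and outputs. Its proof uses the maximal-term argument of Wiman–Valiron theory.

**Theorem 3**: If $\alpha>\alpha_0$, there is a constant $\tau>0$, depending only on the plant and $\alpha$, such that $N_\alpha(R)\ge(\log R)/(2\tau)$ for every $R$.

**Proof**: Every $\chi\in\mathcal X$ has a root in the interior of $S_\beta$. By compactness and Rouché's theorem, there are $M>1$ and $\varepsilon>0$ with the following property. Any holomorphic function that is within $\varepsilon$ of an element of $\mathcal X$ on

$$\Omega=\{1/M<|\sigma|<M,\ |\arg\sigma|<\beta\}$$

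has a zero in $\Omega$.

For a controller of order $N$, write $\Phi(\lambda,\cdot)=\sum_{j=0}^N\lambda^j\Phi_j$. The convex function $x\mapsto\max_j(\log\|\Phi_j\|+jx)$ has at most $N$ corners. If $L>\tau N$, some $x\in[-L,L]$ is at distance at least $\tau$ from all of them.

Let $\rho=e^x$, and let $j$ be the maximizing index at $x$. It also maximizes at $x\pm\tau$, so

$$\|\Phi_l\|\rho^l\le e^{-\tau|l-j|}\|\Phi_j\|\rho^j\qquad\text{for all }l.$$

For $e^\tau\ge2M$, summing a geometric series gives

$$\frac{\Phi(\rho\lambda,\cdot)}{\|\Phi_j\|(\rho\lambda)^j}=\frac{\Phi_j}{\|\Phi_j\|}+O(e^{-\tau}),\qquad 1/M\le|\lambda|\le M,$$

with a constant independent of the controller.

By (3) and continuity, the left side at $\lambda=1$ is a real multiple of an element of $\mathcal X$. Thus $\Phi_j/\|\Phi_j\|$ is within $O(e^{-\tau})$ of $\mathcal X$. Now take $\lambda=\sigma$ and evaluate at $\sigma$. If $\tau$ is large enough, it follows that $\Phi(\rho\sigma,\sigma)$ has a zero in $\Omega$, so the closed loop is unstable. Robust stabilization therefore requires $L\le\tau N$. ■

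To attain this order, we first construct controllers that are periodic in $\log s$ and then make them rational.

**Lemma 6**: Let $0<\gamma\le\beta$. Let $d\in\mathcal A_\beta$, and let $g$ be a column of $m$ functions in $\mathcal A_\beta$ with $g(0)=g(\infty)=0$. Let $P$ be a row of $m$ functions that are holomorphic near the closure of $\Sigma_\beta$, are real on $\mathbb R$, and have a common real period. Suppose that:

- (a) $|d(\sigma)-P(\log s)g(\sigma)|$ is bounded below by a positive constant over all nonzero $s,\sigma\in S_\beta$ with $\arg s=\arg\sigma$;
- (b) every nontrivial real linear combination of $d,g_1,\dots,g_m$ has an isolated zero $\sigma\ne0$ with $|\arg\sigma|<\gamma$.

Then some plant with one input and $m$ outputs has $\beta_0<\gamma$ and $N_\alpha(R)=O(1+\log R)$.

**Proof**: Both conditions survive small uniform perturbations. For (b), this follows from Hurwitz's theorem and compactness of the unit sphere of coefficients. By truncating its Fourier series, we may assume that $P$ is a trigonometric polynomial. By Lemma 2, we may assume that

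$$d=a/(1+s)^n,\qquad g=b/(1+s)^n,\qquad \deg b<n,\qquad b(0)=0.$$

Let $\mu>0$ be the lower bound in (a). Letting $\sigma\to\infty$ shows that $\deg a=n$. Take the controllable companion realization of $b/a$ as the plant. Condition (b) gives $\beta_0<\gamma$.

The kernel $J(w)=e^w/(1+e^w)^2$ satisfies

$$\int_{\mathbb R}J(w-t)e^{i\nu t}\,dt=\frac{\pi\nu}{\sinh\pi\nu}\,e^{i\nu w},\qquad \nu\in\mathbb R,\quad|\operatorname{Im}w|<\pi.$$

Hence $P=J*\hat P$ for a real trigonometric polynomial $\hat P$. For $0<\eta\le1$ and $M_2>M_1>0$, define the truncated Riemann sum

$$K(s)=\eta\sum_{|j\eta|\le L+M_2}\hat P(j\eta)\,\frac{se^{j\eta}}{(s+e^{j\eta})^2}.$$

On the closed strip, $J$ and $J'$ are $O(e^{-|\operatorname{Re}w|})$. So there is a constant $C_1$, independent of $L,\eta,M_1,M_2$, such that $\|K(s)-P(\log s)\|\le C_1$ on $S_\beta\setminus\{0\}$, and

$$\|K(s)-P(\log s)\|\le C_1(\eta+e^{M_1-M_2})\qquad\text{when also }\big|\log|s|\big|\le L+M_1.$$

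Choose $M_1$ so that $C_1\|g(\sigma)\|\le\mu/2$ whenever $\big|\log|\sigma|\big|\ge M_1$. Then choose $\eta$ and $M_2$ so that $C_1(\eta+e^{M_1-M_2})\sup\|g\|\le\mu/2$. These choices do not depend on $L$, and they give

$$|d(s/\rho)-K(s)g(s/\rho)|\ge\mu/2\qquad\text{on }S_\beta\times[e^{-L},e^L].$$

A minimal realization of $K$ has order $O(1+L)$ and negative real poles. By (3), it stabilizes the plant for all these $\rho$. ■

**Theorem 4**: Let $0<\alpha<2$.

1. Some plant with one input and two outputs has $\alpha_0<\alpha$, $R^*(\alpha)=\infty$, and $N_\alpha(R)=\Theta(\log R)$ as $R\to\infty$. For $\alpha=1$, it can be taken of order six.
2. For every $0<\alpha_1<\alpha$, some single-input plant with finitely many outputs has $\alpha_0<\alpha_1$, $R^*(\alpha)=\infty$, and $N_\alpha(R)=\Theta(\log R)$.

**Proof**: By Theorem 3, it suffices to verify the hypotheses of Lemma 6.

*Part 1.* The substitution $s\mapsto s^{1/\alpha}$ converts data for $\beta=\gamma=\pi/2$ into data for $\beta=\gamma=\alpha\pi/2$. We may therefore take $\alpha=1$.

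Read indices modulo 3. For $p=(p_0,p_1,p_2)$ and small $\omega,\varepsilon>0$, define

$$l_j=\frac{\sqrt3\,\pi\omega}{2}\Big(p_{j+1}-\frac{11}{30}(p_0+p_1+p_2)\Big),$$

$$\Pi_p(\sigma)=p_0+l_1\sigma+p_1\sigma^2+\varepsilon l_2\sigma^3+\varepsilon^2p_2\sigma^4+\varepsilon^4l_0\sigma^5+\varepsilon^6p_0\sigma^6.$$

Since $\Pi_p$ is linear in $p$, we can write $\Pi_p=p_0a-p_1b_1-p_2b_2$. Here $\deg a=6$, $\deg b_j\le5$ and $b_j(0)=0$. Put $d=a/(1+\sigma)^6$ and $g_j=b_j/(1+\sigma)^6$.

A real polynomial without roots in the open right half-plane has all coefficients nonnegative or all nonpositive. Since

$$l_0+l_1+l_2=-\frac{\sqrt3\,\pi\omega}{20}(p_0+p_1+p_2),$$

this is impossible for $\Pi_p$ with real $p\ne0$. This proves (b).

For (a), let $z_j(\theta)=2+\sqrt2\cos(\theta+2\pi j/3)$. These functions are positive on $\mathbb R$ and satisfy

$$z_0^2+z_1^2+z_2^2=15,\qquad z_{j-1}z_j'-z_jz_{j-1}'=\sqrt3\,(2z_{j+1}-5). \tag{11}$$

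Take $p_j(w)=z_j(\omega w)^2$ and $P=(p_1/p_0,\ p_2/p_0)$. For small $\omega$, $P$ is holomorphic near the strip $|y|\le\pi/2$.

The quadratic $q_j(\sigma)=p_{j-1}+l_j\sigma+p_j\sigma^2$ has upper root

$$\sigma_j=i\,\frac{z_{j-1}}{z_j}\exp\Big(i\arcsin\frac{l_j}{2z_{j-1}z_j}\Big).$$

Expand in $\omega$ using (11), with the $z_j$ now evaluated at $\omega x$. Uniformly on the strip,

$$\arg\sigma_j=\frac\pi2+\frac{\sqrt3\,\omega}{z_{j-1}z_j}\Big[\frac\pi4\Big(z_{j+1}^2-\frac{11}2\Big)-y(2z_{j+1}-5)\Big]+O(\omega^2).$$

Therefore

$$\arg\sigma_j-y=\Big(\frac\pi2-y\Big)(1+O(\omega))+\frac{\sqrt3\,\pi\omega}{4z_{j-1}z_j}\Big[(z_{j+1}-2)^2+\frac12\Big]+O(\omega^2). \tag{12}$$

Fix $\omega$ so small that (12) is uniformly positive. By conjugation, the argument of the lower root is uniformly less than $y$.

As $\varepsilon\to0$, uniformly in $w$ and locally uniformly in $\sigma$,

$$\Pi_p(\sigma)\to q_1,\qquad \varepsilon^2\Pi_p(\sigma/\varepsilon)\to\sigma^2q_2,\qquad \varepsilon^6\Pi_p(\sigma/\varepsilon^2)\to\sigma^4q_0.$$

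By Rouché's theorem, the arguments of the six roots of $\Pi_{p(w)}$ converge uniformly to those of the roots of the three quadratics. For small $\varepsilon$, none of them equals $y$.

Thus $d-Pg=\Pi_{p(w)}(\sigma)/(p_0(w)(1+\sigma)^6)$ is nonzero whenever $\arg\sigma=y$. Its values at $\sigma=0$ and $\sigma=\infty$ are $1$ and $\varepsilon^6$. Periodicity and compactness now give (a). For $\alpha=1$, the functions $d,g$ already have the form used in Lemma 6, so the plant has order six.

*Part 2.* Put $\gamma=\alpha_1\pi/2$ and $\varphi=\gamma/3$. The modified Bessel functions satisfy

$$e^{z\cos\theta}=\sum_{j\in\mathbb Z}I_j(z)e^{ij\theta},\qquad I_{-j}=I_j,\qquad I_j(0)=0\quad(j\ne0).$$

The function $I_0$ has a zero on the positive imaginary axis. Let $H(v)=\lambda ve^{-v^2}$, with $\lambda>0$ chosen so that $I_0(H(i\varphi))=0$. On the closure of $\Sigma_\beta$, the function $H$ is bounded and tends to zero at both ends. Hence, for a large fixed $M$, the sum $\sum_{|j|\le M}I_j(H(v))e^{ij\theta}$ is bounded away from zero for $v$ in this strip and real $\theta$.

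With $v=\log\sigma$, take $d=I_0(H(v))$. For $1\le j\le M$, give $g$ the two entries

$$2I_j(H(v))\cos j\omega v,\qquad 2I_j(H(v))\sin j\omega v,$$

and give $P$ the corresponding entries $-\cos j\omega w$ and $-\sin j\omega w$. Then $d-Pg$ is the preceding sum at $\theta=\omega(v-w)$, which is real when $\arg s=\arg\sigma$. Thus (a) holds for every $\omega>0$.

It remains to prove (b) for large $\omega$. Otherwise, along a sequence $\omega\to\infty$, there are nonzero coefficient vectors with $k_{-j}=\bar k_j$ such that

$$Z(v)=\sum_{|j|\le M}k_jI_j(H(v))e^{ij\omega v}$$

has no isolated zero in $\Sigma_{3\varphi}$. Put $\Lambda(y)=\max_j|k_j|e^{-j\omega y}$. Along a subsequence, one of two cases holds.

In the first case, two indices attain this maximum at some $y_\omega\in[-2\varphi,2\varphi]$. We may assume that $y_\omega\to y_*$. Choose a real $\xi$ such that $I_j(H(\xi+iy_*))\ne0$ for all $|j|\le M$. Along a further subsequence, $Z(\xi+iy_\omega+z/\omega)/\Lambda(y_\omega)$ converges locally uniformly to a Laurent polynomial in $e^{iz}$ with at least two terms. This limit has an isolated zero, contradicting Hurwitz's theorem.

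In the second case, a single index attains the maximum throughout $[-2\varphi,2\varphi]$. By symmetry at $y=0$, this index is $0$. Hence $|k_j|\le|k_0|e^{-2|j|\omega\varphi}$, and $Z/k_0\to I_0\circ H$ locally uniformly in $\Sigma_{2\varphi}$. The limit has an isolated zero at $i\varphi$, which is again a contradiction. ■

**Remark 1**: In part 1, moving along the frequency axis makes the three pole pairs rise and fall in turn. A pair gains damping while it rises, and receives extra static damping while it falls. The pattern resembles the endlessly rising scale of Shepard (1964). Lemma 5 shows that no such cycle can help a SISO plant.

## 4. Numerical examples

The constants in both examples can be computed in closed form.

### 4.1. Example 1 for the $0<\alpha_0<1$ case

Let $b/a=(s-2)/(s(2s-1))$, so that $\chi_k=s^2-\tfrac12(1+k)s+k$. For $k\le0$ and for $k=\infty$ there is a positive root. For $k=e^{2\xi}$, the roots are either positive or have modulus $e^\xi$ and satisfy $\cos\phi=\frac12\cosh\xi$.

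Thus Assumption 1 holds with $k_*=1$, $\alpha_0=2/3$ and $c=1/(2\sqrt3)$. The margin is finite for every $\alpha>2/3$, including $\alpha=1$, and

$$\log R^*(\alpha)\sim\frac{2\pi^{3/2}}{3^{3/4}\sqrt{\alpha-2/3}}\qquad\text{as }\alpha\downarrow2/3.$$

### 4.2. Example 2 for the $1\le\alpha_0<2$ case

Let $b/a=s(1-s)/((s+1)(s^2+1))$, so that $\chi_k=s^3+(1+k)s^2+(1-k)s+1$. The second Hurwitz determinant is $-k^2$, so every real $k\ne0$ leaves a root in the open right half-plane. So does $k=\infty$. Hence Assumption 1 holds with $k_*=0$ and $\alpha_0=1$.

The expansion $F(i\pi/2+\zeta)=-2(\zeta+i\zeta^2)+O(\zeta^3)$ gives $c=1$. Therefore

$$\log R^*(\alpha)\sim\frac{\pi^{3/2}}{\sqrt{2(\alpha-1)}}\qquad\text{as }\alpha\downarrow1.$$

## 5. Conclusion

For a minimal SISO plant with $\alpha\ne\alpha_0$, the static root locus decides whether controllers of the form (2) can tolerate arbitrarily wide ranges of time scales. At a unique nondegenerate extremal point, its curvature also fixes the leading term of the logarithmic margin. With two outputs, dynamic feedback can exceed the static threshold over every bounded range, using a logarithmic number of states, and this growth is optimal.

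Two questions remain open here. One is the SISO case $\alpha=\alpha_0$ outside the hypotheses of Theorem 2. The other is to characterize the multi-output plants with infinite margin.
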